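# Estimating Maximum Density in Insertion-Only and Turnstile Streams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Estimating the maximum subgraph density of an $n$-node graph stream within a constant factor takes about $n$ bits of memory. In this paper we determine, up to polylogarithmic factors, how much memory a randomized algorithm needs for a factor $\alpha$, where $2\le\alpha\le\sqrt n/4$. If each edge of a simple graph arrives once, in arbitrary order, we show that one pass and $\tilde O(1+n/\alpha^3)$ bits suffice. In particular, polylogarithmic space gives an $n^{1/3}$-estimate. This goes below the $\Omega(n/(p\alpha^2))$ bound that Bahmani, Kumar, and Vassilvitskii stated for approximating the densest subgraph in $p$ passes, and it matches the bound that their reduction yields. We then prove that $\Omega(n/(p\alpha^2))$ bits are necessary for estimation in turnstile streams, which allow deletions and temporary parallel edges. A matching one-pass algorithm completes the picture.

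## 1. INTRODUCTION

The maximum density $\rho^*(G)$, the largest ratio of edges to nodes in a subgraph of $G$, is a basic measure of how sparse a graph is. It determines the degeneracy and the arboricity within a factor of two, and these in turn govern the cost of many algorithms for coloring and subgraph counting. In this work we focus on estimating $\rho^*(G)$ when the graph arrives as a stream and there is far less than one bit of memory per node.

Bahmani, Kumar, and Vassilvitskii [3] gave a streaming algorithm for the densest subgraph that stores one counter per node. They also stated that a $p$-pass $\alpha$-approximation needs $\Omega(n/(p\alpha^2))$ space [3, Lemma 7]. Their reduction separates graphs of small and large maximum density, so it concerns the value $\rho^*(G)$. Later algorithms matched the bound for constant $\alpha$, up to logarithmic factors [6, 12, 20].

The dependence on $\alpha$ deserves a second look. The graph built in that proof has $n$ gadgets of $\alpha$ nodes each. In terms of the number of nodes, the proof therefore gives only $\Omega(n/(p\alpha^3))$. On the other hand, sampling nodes at rate about $1/\alpha$ leads to space $\tilde O(n/\alpha^2)$, which suggests that the stated bound is right and only needs a better gadget. We ask which exponent is correct. The answer depends on whether edges can be deleted.

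### 1.1 Insertions and deletions

The node set is known in advance, and the stream is arbitrary but independent of the algorithm's coins. In an *insertion-only* stream, every edge of a simple undirected graph $G$ appears exactly once. In a *turnstile* stream, copies of edges are inserted and deleted. Multiplicities are never negative and may exceed one along the way, but at the end they describe a simple graph $G$.

Space is measured in bits and includes any random bits that the algorithm rereads. The answer is produced from the final memory contents and must be correct with probability at least $2/3$.

### 1.2 Our contributions

For $2\le\alpha\le\sqrt n/4$ we obtain the following bounds, where $\tilde O$ hides powers of $\log n$.

| Output | Stream | One pass | $p$ passes |
|---|---|---|---|
| value | insertion-only | $\tilde O(1+n/\alpha^3)$, Theorem 7 | $\Omega(n/(p\alpha^3))$, Lemma 8, after [3] |
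| value | turnstile | $\tilde O(n/\alpha^2)$, Lemma 9 | $\Omega(n/(p\alpha^2))$, Theorem 11 |
| node set | either | $\tilde O(n/\alpha^2)$, Lemma 9 | $\Omega(n/\alpha^2)$, Lemma 12 |

Our main result is the algorithm of Theorem 7. It shows that no better gadget exists: for polynomially large $\alpha$, the bound $\Omega(n/(p\alpha^2))$ is false for estimating the value in insertion-only streams.

Our second result, Theorem 11, shows that the same bound is true in turnstile streams, with no logarithmic loss. The two theorems give an exponential separation that extra passes do not remove. An $n^{1/3}$-estimate takes polylogarithmic space and one pass without deletions, but $\Omega(n^{1/3}/p)$ space in $p$ turnstile passes.

The other entries have short proofs. The last one shows that the statement in [3], which is phrased for algorithms that output a node set, does hold in our model, by a counting argument. For $\alpha\ge4$, the bounds for the value also apply to degeneracy and arboricity.

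## 2. RELATED WORK

Bahmani et al. [3] obtained a $(2+\epsilon)$-approximation in a logarithmic number of passes. Bhattacharya et al. [6] achieved this ratio in one pass with deletions. McGregor et al. [20] and Esfandiari et al. [12] improved it to $1+\epsilon$ in $\tilde O(n/\epsilon^2)$ space, and Liu et al. [18] recently studied the logarithmic factors in this regime.

Below linear space, Eden, Mossel, and Ron [11] estimate the arboricity within $O(\log^2n)$ using $O(\log n)$ passes and $\tilde O(n/a)$ space, under the promise that the arboricity is at least $a$. Halldórsson et al. [14] and Braverman et al. [7] studied gap versions of the clique problem, where the space falls quadratically with the gap. Our Lemma 9 combines node sampling, as used for that problem, with the edge sampling of [12, 20]. We know of no earlier algorithm for maximum density with a cubic saving.

**Techniques.** The stacks in Section 4.1 have the counters of Manku and Motwani's Lossy Counting [19] as their heights, and the harmonic sum in Lemma 4 comes from their analysis. Abandoning a sampled item that does not recur quickly enough is the pick-and-drop idea of Braverman and Ostrovsky [8]. Cormode et al. [10] sample edges and count later arrivals at their endpoints, in order to estimate matchings. Our turnstile lower bound uses the information complexity method of Bar-Yossef et al. [4], in the form based on Poincaré inequalities due to Andoni, Jayram, and Pătraşcu [1]. The new ingredient there is the inequality itself (Lemma 10).

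**Separations.** Assadi, Khanna, and Li [2] showed that estimating the size of a maximum matching is cheaper than finding one. Cheung, Tsai, and Yen [9] separate insertion-only from turnstile streams for one-pass DFS trees. Kallaugher and Price [17] showed that restrictions on intermediate multiplicities can change streaming complexity exponentially, which is why we are explicit about them.

## 3. PRELIMINARIES

Let $G=(V,E)$ have $n$ nodes and $m$ edges, with $n$ sufficiently large. Write $E(S)$ for the set of edges inside $S$. Throughout, $\ell=\lceil\log_2n\rceil$ and $r=4\ell$.

**DEFINITION 1 (DENSITY, ESTIMATE).** *For nonempty $S\subseteq V$ let $\rho(S)=|E(S)|/|S|$, and let $\rho^*(G)=\max_S\rho(S)$. An $\alpha$-estimate is a number in $[\rho^*(G)/\alpha,\ \rho^*(G)]$. An $\alpha$-approximation is a set $S$ with $\rho(S)\ge\rho^*(G)/\alpha$.*

The *$h$-core* of a graph is its largest subgraph of minimum degree at least $h$. We use three standard observations.

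**FACT 2.**

*(a) If $\rho^*(G)\ge h>0$, then the $h$-core of $G$ is nonempty.*

*(b) If $\rho^*(G)\le d$, then the nodes can be ordered so that each has at most $2d$ later neighbors.*

*(c) If every node deletes at most $h$ of its incident edges, then $\rho^*$ drops by at most $h$.*

For (a), removing a node of degree below $\rho^*$ from a densest subgraph would increase its density. For (b), repeatedly remove a node of minimum degree. For (c), a set $S$ loses at most $h|S|$ edges.

Bellare and Rompel [5] proved that, for even $r\ge4$, a sum $X$ of $r$-wise independent indicators with mean $\mu$ satisfies $\Pr[|X-\mu|\ge A]\le8((r\mu+r^2)/A^2)^{r/2}$. Taking $A=\mu/2+4r$ gives the following.

**FACT 3.** *With probability at least $1-8n^{-4}$, such a sum satisfies $\mu/2-4r<X<3\mu/2+4r$.*

A $t$-wise independent sample of a universe of size $\mathrm{poly}(n)$, at a rate $2^{-j}\ge1/\mathrm{poly}(n)$, can be stored in $O(t\log n)$ bits using a random polynomial over a binary field.

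For $\alpha=O(\log n)$, both of our upper bounds read $\tilde O(n)$. In this range we use the one-pass turnstile algorithm of [20, Theorems 3 and 4], which gives a 2-approximation and a 2-estimate with high probability in $\tilde O(n)$ space.

## 4. ALGORITHMS

In this section we treat insertion-only streams (Section 4.1) and then turnstile streams (Section 4.2). In each case we give the algorithm first and the lower bounds after it.

### 4.1 Insertion-only streams

We design a test that distinguishes $\rho^*(G)\le d$ from $\rho^*(G)\ge5h$, where $d\ge1$ and $h$ are integers with
$$\max(60d,\,40r)\le h\le n.$$
If more than $nd$ edges arrive, then $\rho^*(G)>d$ and the test can stop. We therefore assume $m\le nd$.

For intuition, take $d=1$ and $h\approx\alpha$, and ignore logarithms. A dense subgraph remains visible in a sample $U$ of the nodes at rate $1/\alpha$, and $U$ spans about $n/\alpha^2$ edges. Only edges between nodes of degree at least $\alpha$ matter. A sparse graph has $O(n/\alpha)$ such edges, of which about $n/\alpha^3$ lie in $U$. The difficulty is to recognize them when they arrive. The degrees are not yet known, and even the list of high-degree nodes of $U$ would be too long to store. We will instead watch a few edges, and abandon each one as soon as either endpoint falls behind the pace of a node of degree $h$.

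**The stack process.** Let $e_1,\dots,e_m$ be the stream and let $\Delta=\lceil nd/h\rceil\le2nd/h$. Imagine a stack at every node. In step $t$, the edge $e_t$ is pushed on the stacks of both its endpoints. Then, if $\Delta$ divides $t$, every nonempty stack is popped once. An edge is *alive* from its arrival until it is first popped from either stack; its copy in the other stack stays in place. Since $m\le h\Delta$, each node pops at most $h$ edges.

**LEMMA 4.** *If $\rho^*(G)\le d$, then at most $4\ell nd^2/h$ edges are alive at any moment.*

PROOF. Divide the steps into epochs of length $\Delta$. It suffices to consider a moment just after a push, say in epoch $b\le h$. A nonempty stack has *age* $j$ if its bottom edge was pushed in epoch $b-j$. Such a stack has since been popped $j$ times, so it received at least $j+1$ edges in the last $j+1$ epochs. If $n_j$ stacks have age $j$, it follows that
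$$A_j:=\sum_{i=0}^{j}(i+1)n_i\le2\Delta(j+1).$$
Summing by parts, the number of nonempty stacks is
$$\sum_{j=0}^{b-1}n_j=\frac{A_{b-1}}b+\sum_{j=0}^{b-2}\frac{A_j}{(j+1)(j+2)}\le2\Delta\sum_{j=1}^b\frac1j\le2\Delta\ell .$$
Every alive edge joins two nodes with nonempty stacks, and these nodes span at most $2\Delta\ell d\le4\ell nd^2/h$ edges. □

The algorithm does not store the stacks. For some *pairs* $(v,e)$, where $v$ is an endpoint of $e$, it keeps a *record* with two counters for each endpoint $w$ of $e$:

- $\mathrm{depth}_w$, the position of $e$ in the stack of $w$, counted from the top;
- $\mathrm{count}_w$, the number of edges at $w$ that have arrived after $e$.

Because the stacks are last-in-first-out, these counters depend only on what happens after $e$ arrives.

Let $q$ be the power of $1/2$ with $20r\le qh<40r$. Each pair is *marked* independently with probability $q$, by a coin tossed when its edge arrives. Marked pairs serve to admit nodes of $U$ to a set $W$. Once a node is in $W$, all its later edges into $U$ are watched, and those that are confirmed enter a graph $H$. A record $(v,e)$ expires after $h$ further edges at $v$, which prevents a node of very large degree from filling the memory. Set
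$$\mu=\frac{8\ell q^2nd^2}{h},\qquad T=2\mu+4r,\qquad B=140\,rT.$$
Algorithm 1 gives the details.

---

**Algorithm 1** Density test for insertion-only streams.

```
Require: d and h
 1: U ← r-wise independent sample of V at rate q;  W, H ← ∅
 2: for each arriving edge e_t do
 3:    if t > nd then accept
 4:    for each record (v,e) and each w ∈ e ∩ e_t do
 5:       increment depth_w and count_w
 6:    for each record (v,uv) with count_v = h do
 7:       if count_u ≥ h then            // the record is confirmed
 8:          add v to W;  if u ∈ U then add uv to H
 9:       delete the record
10:    for each endpoint v ∈ U of e_t, with other endpoint u, do
11:       if (v,e_t) is marked, or (v ∈ W and u ∈ U), then
12:          create record (v,e_t) with depths 1 and counts 0
13:    if #records + |W| + |H| > B then accept
14:    if Δ divides t then
15:       decrement all depths;  delete every record with a zero depth
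16: accept if the 6r-core of H is nonempty, and reject otherwise
```

---

Since $\mu=O(\ell^3nd^2/h^3)$, line 13 limits the space to
$$O(B\log n)=O\big((1+nd^2/h^3)\log^5n\big)\tag{4.1}$$
bits on every input. The next two proofs analyze the run with line 13 removed. The actual run agrees with it until line 13 accepts, if that ever happens.

**LEMMA 5.** *If $\rho^*(G)\le d$, then Algorithm 1 rejects with probability at least $4/5$.*

PROOF. We apply Fact 3 to $O(n^2)$ sums, each determined in advance by the stream. With probability $1-O(n^{-2})$ all the resulting bounds hold, and we assume that they do.

First, we bound the records of a single node. At line 13, if a record $(v,e)$ is present, then $e$ is alive and is one of the $h$ most recent edges at $v$. Since $qh<40r$, Fact 3 shows that at most $64r$ of these $h$ edges form a marked pair with $v$, and at most $64r$ of them lead to $U$. Hence $v$ has at most $64r$ marked records and at most $64r$ unmarked ones.

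Next, we bound the number of nodes that have records. For a fixed set $P$ of pairs, let $\nu(P)$ be the number of nodes $v\in U$ for which some $(v,e)\in P$ is marked. Different nodes use different marking coins, so $\nu(P)$ is a sum of $r$-wise independent indicators. Its mean is at most $q^2|P|$. Thus Fact 3 gives
$$\nu(P)\le T\qquad\text{if }|P|\le8\ell nd^2/h.\tag{4.2}$$
By Lemma 4, this applies to the pairs whose edges are alive in a given step. So there are at most $64rT$ marked records in every step.

Call an edge *heavy* if both endpoints have degree at least $h$ in $G$. At most $2nd/h$ nodes have such a degree, so there are at most $2nd^2/h$ heavy edges. Every confirmed record has a heavy edge. Moreover, the first confirmed record of $v$ was created while $v\notin W$, and so it is marked. Applying (4.2) to the pairs with heavy edges gives $|W|\le T$. Only nodes of $W$ have unmarked records, so there are at most $64rT$ of these.

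The graph $H$ consists of heavy edges inside $U$. The expected number of such edges is at most $2q^2nd^2/h\le\mu$. By Markov's inequality, $|H|\le10\mu\le5T$ outside a further event of probability at most $1/10$. The total in line 13 is then at most $128rT+6T\le B$, and this line never accepts. Line 3 never accepts either.

Finally, order the nodes as in Fact 2(b). The expected number of later neighbors of a node that lie in $U$ is at most $2dq<4r/3$. By Fact 3, every node has fewer than $6r$ of them. The first node of any nonempty subgraph of $H$ therefore has degree less than $6r$ in that subgraph, and line 16 rejects. □

Next, we show that the rules for abandoning edges spare a dense subgraph, whatever the order of the stream.

**LEMMA 6.** *If $\rho^*(G)\ge5h$, then Algorithm 1 accepts with probability at least $4/5$.*

PROOF. Lines 3 and 13 can only accept, so we assume $m\le nd$ and show that line 16 accepts.

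Call an edge $e$ *good* if it is never popped and is followed by at least $h$ further edges at each endpoint. Its *owner* is the endpoint whose $h$th further edge arrives later. If $v$ owns $e$ and the record $(v,e)$ is created, then this record is confirmed when the $h$th further edge at $v$ arrives.

Form a graph $G'$ by letting every node delete the edges that it pops, its last $h$ edges, and the first $2h$ edges that it owns (or all of them, if there are fewer). The graph $G'$ depends only on the stream, and all its edges are good. By Fact 2(c),
$$\rho^*(G')\ge5h-4h=h.$$

We claim that with high probability $H$ contains every edge of $G'$ inside $U$. With probability at least $1-n(1-q)^h\ge1-n\exp(-20r)$, every node $v$ that owns at least $h$ edges has a marked pair $(v,e')$ with $e'$ among the first $h$ of them. Assume this, and let $e=uv$ be an edge of $G'$ with $u,v\in U$ and owner $v$. The record $(v,e')$ is created because it is marked. Since $v$ owns at least $2h$ edges before $e$, at least $h$ edges arrive at $v$ strictly between $e'$ and $e$. Hence $(v,e')$ is confirmed, and $v$ enters $W$, before $e$ arrives. The record $(v,e)$ is therefore created and later confirmed, which puts $e$ in $H$. This proves the claim.

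By Fact 2(a), the $h$-core $K$ of $G'$ is nonempty. Each node of $K$ has in expectation at least $qh\ge20r$ of its $K$-neighbors in $U$. By Fact 3, with probability $1-O(n^{-3})$ each has more than $6r$. The subgraph of $K$ induced by $U$ is then nonempty, has minimum degree above $6r$, and is contained in $H$. □

**THEOREM 7.** *For every $\alpha\ge2$, there is a one-pass algorithm for insertion-only streams that runs in polynomial time, uses $\tilde O(1+n/\alpha^3)$ bits, and outputs an $\alpha$-estimate with high probability.*

PROOF. By the last paragraph of Section 3, we may assume $\alpha\ge400r$. For $d=1,2,4,\dots$, let $h_d=\lfloor\alpha d/10\rfloor$, so that $h_d\ge40rd\ge\max(60d,40r)$. For each $d$ with $h_d\le n$, run $O(\log n)$ independent copies of Algorithm 1 in parallel and take the majority. Regard all other $d$ as rejected. By Lemmas 5 and 6, with high probability every accepted $d$ satisfies $\rho^*(G)>d$, and every rejected $d$ satisfies $\rho^*(G)<5h_d\le\alpha d/2$.

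Output the largest accepted $d$. Since $2d$ is rejected, we have $d<\rho^*(G)<\alpha d$. If no $d$ is accepted, then $\rho^*(G)<\alpha/2$, and we output $1/2$ if $G$ has an edge and $0$ otherwise. There are $O(\log^2n)$ copies and $nd^2/h_d^3=O(n/\alpha^3)$, so (4.1) gives the space bound. □

#### 4.1.1 Lower bound

Theorem 7 is optimal up to logarithmic factors, even with polylogarithmically many passes. The proof is the reduction of [3], with the nodes recounted and with a bipartite gadget that avoids repeated edges.

**LEMMA 8.** *For $2\le\alpha\le\sqrt n/4$, any $p$-pass algorithm that outputs an $\alpha$-estimate in insertion-only streams needs $\Omega(n/(p\alpha^3))$ bits.*

PROOF. In $k$-party disjointness, the players hold subsets of $[N]$ that are either pairwise disjoint, or share one common element and are otherwise disjoint. Deciding which holds takes $\Omega(N/k)$ bits of randomized blackboard communication [13, 15].

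Let $k=\lceil2\alpha\rceil$ and $N=\lfloor n/(2k)\rfloor$. Give each element a gadget with $k$ left and $k$ right nodes. For each element of its set, player $j$ joins the $j$th left node of the gadget to all its right nodes. Disjoint sets give a forest, so the estimate is below $1$. A common element gives a $K_{k,k}$, of density $k/2\ge\alpha$, so the estimate is at least $1$. The players can simulate an $s$-bit algorithm with $pks$ bits of communication. Hence $s=\Omega(N/(pk^2))$. □

### 4.2 Turnstile streams

Algorithm 1 uses the position in the stream as a clock, and deletions make this clock meaningless. Direct sampling still works, and it also produces a node set.

Assume $\alpha\ge80r$. In this subsection, let $q$ be the power of $1/2$ with $40r\le q\alpha<80r$, and let $B=\lceil10q^2n\rceil+r$. Algorithm 2 looks for a set of density at least $d$.

---

**Algorithm 2** Dense subgraph for turnstile streams.

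```
Require: d, a power of two
1: U ← r-wise independent sample of V at rate q
2: F ← B-wise independent sample of the node pairs at rate 1/d
3: maintain m and a sketch of H = E(U) ∩ F
4: if m ≥ nd then return V
5: if |H| ≤ B and the 6r-core of H is nonempty then return its nodes
6: fail
```

---

For the sketch, label the node pairs by distinct nonzero residues modulo a prime in $(n^2,2n^2]$. Keep $|H|$ and the first $B$ power sums of the labels in $H$. These are linear in the multiplicities, and by Newton's identities they determine $H$ when $|H|\le B$. The space is $O(B\log n)$.

**LEMMA 9.** *For $2\le\alpha\le\sqrt n$, one pass over a turnstile stream and $\tilde O(n/\alpha^2)$ bits suffice to output an $\alpha$-approximation and an $\alpha$-estimate with high probability.*

PROOF. As before, we may assume $\alpha\ge80r$. A set $S$ returned in line 5 spans at least $j=3r|S|$ edges of $H$, and so $j\le B$. For a fixed $S$ with $\rho(S)<d$ and $j\le B$, the probability that $|E(S)\cap F|\ge j$ is at most
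$$\binom{|E(S)|}{j}d^{-j}\le\Big(\frac{e|S|}j\Big)^j\le2^{-j}\le n^{-12|S|}.$$
By a union bound, with probability $1-O(n^{-11})$ any returned set has density at least $d$.

Now suppose that $\rho^*(G)\ge\alpha d/2$ and $m<nd$. Then $\mathbb E|H|\le q^2n$, so $|H|\le B$ with probability at least $9/10$. Let $K$ be the nonempty $(\alpha d/2)$-core of $G$. At each node of $K$, the expected number of edges of $K$ that lie in $F$ and lead to $U$ is at least $q\alpha/2\ge20r$. By Fact 3, with high probability all these numbers exceed $6r$. Thus line 5 returns a set with probability at least $4/5$.

Run $O(\log n)$ copies for each $d=1,2,4,\dots,2^\ell$. Output the largest $d$ for which a set is returned, together with that set. With high probability $d\le\rho(S)<n$, so $2d$ was tried and failed, and hence $\rho^*(G)<\alpha d$. If all copies fail, then $\rho^*(G)<\alpha/2$. In this case output $1/2$ and the endpoints of any edge, which an $\ell_0$-sampler finds in polylogarithmic space [16]. The case $m=0$ is trivial. □

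#### 4.2.1 Lower bounds

We show that Lemma 9 is tight in two senses. With deletions it is tight even for the value, and for node sets it is tight even without deletions.

**Estimating the value.** We use a gadget in which a complete bipartite graph is imitated by star forests. Let $k\ge2$. The gadget has left blocks $L_1,\dots,L_k$ and right blocks $R_1,\dots,R_k$, each of $k$ nodes. Let $\Gamma$ be the set of all left–right pairs. Choose the following uniformly and independently:

- a node $a_i\in L_i$ and an ordering $a_{i1},\dots,a_{ik}$ of $L_i$, for each $i$;
- a node $b_j\in R_j$ and an ordering $b_{1j},\dots,b_{kj}$ of $R_j$, for each $j$.

With $i$ and $j$ ranging over $[k]$, define the edge sets
$$Y=\{a_ib_j\},\qquad Z_1=\{a_ib_{ij}\},\qquad Z_2=\{a_{ij}b_j\},\qquad Z_3=\{a_{ij}b_{ij}\}.$$
Let $Z_0$ keep each edge of $Z_3$ independently with probability $1/2$. Then $Y$ is a $K_{k,k}$, the sets $Z_1,Z_2$ are unions of disjoint stars, and $Z_0,Z_3$ are matchings. We identify edge sets with their indicator vectors.

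The next lemma says that a function which is sensitive to adding $Y$ must be sensitive to adding one of the forests. The constant does not depend on $k$.

**LEMMA 10.** *Let $M\ge2$, let $f$ map $\mathbb Z_M^\Gamma$ to a Euclidean space, and let $w\in\mathbb Z_M^\Gamma$ be uniform and independent of the sets above. Then*
$$\mathbb E\|f(w+Y)-f(w)\|^2\le1300\sum_{t=0}^3\mathbb E\|f(w+Z_t)-f(w)\|^2 .$$

PROOF. Index the characters of $\mathbb Z_M^\Gamma$ by vectors $\theta\in(-\pi,\pi]^\Gamma$. For a random edge set $X$, put
$$\theta(X)=\sum_{e\in X}\theta_e,\qquad\psi_\theta(X)=\mathbb E\,|\exp(\mathrm i\,\theta(X))-1|^2 .$$
By Parseval's identity, $\mathbb E\|f(w+X)-f(w)\|^2=\sum_\theta\|\hat f(\theta)\|^2\psi_\theta(X)$. It therefore suffices to fix $\theta$, write $\psi=\psi_\theta$, and prove $\psi(Y)\le1300\sum_t\psi(Z_t)$. Let $\sigma^2=k^{-2}\sum_{e\in\Gamma}\theta_e^2$.

On each $L_i\times R_j$, write $\theta_{ab}=g_{ab}+\phi_{ij}(a)+\chi_{ij}(b)$, where $g$ is the orthogonal projection of $\theta$ onto the matrices with zero row and column sums. Let $g(X)=\sum_{e\in X}g_e$.

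Each $X\in\{Y,Z_1,Z_2,Z_3\}$ has exactly one edge $u_{ij}v_{ij}$ in each $L_i\times R_j$, and this edge is uniform there. If $i\ne i'$, then $u_{ij}$ is independent of $(v_{ij},u_{i'j'},v_{i'j'})$. Averaging over $u_{ij}$ gives $\mathbb E[g_{u_{ij}v_{ij}}\,g_{u_{i'j'}v_{i'j'}}]=0$. The same holds if $j\ne j'$, by averaging over $v_{ij}$. Hence
$$\mathbb E\,g(X)^2=k^{-2}\sum_{e\in\Gamma}g_e^2\le\sigma^2 .$$

The terms $\phi_{ij}$ and $\chi_{ij}$ cancel in the combination $Y-Z_1-Z_2+Z_3$. Thus
$$\theta(Y)=\theta(Z_1)+\theta(Z_2)-\theta(Z_3)+\delta,$$
where $\delta=g(Y)-g(Z_1)-g(Z_2)+g(Z_3)$ satisfies $\mathbb E\delta^2\le16\sigma^2$. The function $x\mapsto|\exp(\mathrm ix)-1|$ is even, subadditive, and at most $|x|$. By the Cauchy–Schwarz inequality,
$$\psi(Y)\le4\big(\psi(Z_1)+\psi(Z_2)+\psi(Z_3)\big)+64\sigma^2.\tag{4.3}$$

It remains to control $\sigma^2$ using $Z_0$. Let $Q=\sum_{e\in Z_3}\theta_e^2/\pi^2$ and $\lambda=\mathbb EQ=\sigma^2/\pi^2$. We may assume $\lambda>0$. An edge lies in $Z_3$ with probability $k^{-2}$, and two distinct edges do so with probability at most $1/(k^3(k-1))\le2k^{-4}$. Each term of $Q$ is at most $1$, so $\mathbb EQ^2\le\lambda+2\lambda^2$.

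Averaging over the coins that define $Z_0$, and using $0\le\cos(x/2)\le1-x^2/\pi^2$ for $|x|\le\pi$, we get
$$|\mathbb E\exp(\mathrm i\,\theta(Z_0))|\le\mathbb E\prod_{e\in Z_3}\cos(\theta_e/2)\le\mathbb E\exp(-Q).$$
Therefore
$$\psi(Z_0)\ge2\,\mathbb E[1-\exp(-Q)]\ge2\,\mathbb E\frac Q{1+Q}\ge\frac{2(\mathbb EQ)^2}{\mathbb E[Q(1+Q)]}\ge\frac\lambda{1+\lambda},$$
where the third step is Cauchy–Schwarz. If $\lambda\le1$, then $64\sigma^2\le128\pi^2\psi(Z_0)\le1300\,\psi(Z_0)$, and (4.3) finishes the proof. If $\lambda>1$, then $\psi(Y)\le4\le8\,\psi(Z_0)$. □

To pass from this inequality to communication, we need three facts from [4]. For a private-coin two-party protocol, let $\Psi(x,y)$ be the unit vector of square roots of the transcript probabilities on input $(x,y)$.

- **(I)** If a fair bit selects one of two inputs, with vectors $\Psi_0$ and $\Psi_1$, then its mutual information with the transcript is at least $\frac12\|\Psi_0-\Psi_1\|^2$.
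- **(II)** The total variation distance between the two transcript distributions is at most $\|\Psi_0-\Psi_1\|$.
- **(III)** For all $x,x',y,y'$, we have $\|\Psi(x,y)-\Psi(x',y)\|^2\le2\|\Psi(x,y)-\Psi(x',y')\|^2$. This is a consequence of their Pythagorean lemma.

**THEOREM 11.** *For $2\le\alpha\le\sqrt n/4$, any $p$-pass algorithm that outputs an $\alpha$-estimate in turnstile streams needs $\Omega(n/(p\alpha^2))$ bits. This holds even for streams of polynomial length in which all insertions precede all deletions and all multiplicities are $O(\alpha^2)$.*

PROOF. Let $k=\lceil2\alpha\rceil$ and $M=10^6k^2$, and take $N=\lfloor n/(2k^2)\rfloor\ge1$ disjoint gadgets. In each gadget, Alice holds $x\in\{0,\dots,M-1\}^\Gamma$ and Bob holds $y$ in the same set. Call $(x,y)$ *sparse* if the integer vector $x-y$ is the indicator of a forest, and *dense* if it is the indicator of a $K_{k,k}$.

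Alice inserts her vectors and Bob deletes his. As in Lemma 8, an $\alpha$-estimate distinguishes the case where all gadgets are sparse from the case where one is dense and the rest are sparse. An $s$-bit algorithm thus gives a protocol for this problem with error at most $1/3$ and a transcript $\Pi$ of at most $2ps$ bits, including the answer. We define the algorithm's transitions arbitrarily on illegal streams, so that the protocol runs on all inputs.

We next define a distribution on sparse pairs. Choose $w\in\{0,\dots,M-1\}^\Gamma$ uniformly, and choose $Z$ from the uniform mixture of $Z_0,\dots,Z_3$. Put $w'=w+Z$ if no coordinate reaches $M$, and $w'=w$ otherwise. Choose one of the two players uniformly, and let $D$ consist of these three choices. A further fair bit $\xi$ determines the input:

- if Alice was chosen, then $y=w$ and $\xi$ selects $x\in\{w,w'\}$;
- if Bob was chosen, then $x=w'$ and $\xi$ selects $y\in\{w,w'\}$.

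Use independent copies $(D_i,\xi_i)$ in the $N$ gadgets. The bits $\xi_i$ are independent given $D_1,\dots,D_N$, so
$$2ps\ge I(\xi_1,\dots,\xi_N;\Pi\mid D_1,\dots,D_N)\ge\sum_{i=1}^NI(\xi_i;\Pi\mid D_1,\dots,D_N).$$
Hence we can fix an index $i$, and values of all $D_j$ with $j\ne i$, under which
$$I(\xi_i;\Pi\mid D_i)\le\eta:=2ps/N.$$
Given $D_j$, only one player's input depends on $\xi_j$, and that player can sample it privately. We obtain a private-coin protocol for gadget $i$ alone, which distinguishes sparse from dense pairs with error at most $1/3$. Let $\Psi$ refer to this protocol, and define $f(w)=\Psi(w,w)$ on $\mathbb Z_M^\Gamma$.

By (I) and the triangle inequality,
$$\eta\ge\tfrac14\,\mathbb E\Big[\|\Psi(w,w)-\Psi(w',w)\|^2+\|\Psi(w',w)-\Psi(w',w')\|^2\Big]\ge\tfrac18\,\mathbb E\|f(w')-f(w)\|^2 .$$
Adding at most $k^2$ edges to $w$ wraps around modulo $M$ with probability at most $k^2/M=10^{-6}$. Squared distances between values of $f$ are at most $2$. Thus, with addition modulo $M$,
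$$\sum_{t=0}^3\mathbb E\|f(w+Z_t)-f(w)\|^2\le4\,(8\eta+2\cdot10^{-6}).\tag{4.4}$$

On the other hand, if $w+Y$ does not wrap around, then $(w+Y,w)$ is dense while $(w,w)$ is sparse. By (II), $\|\Psi(w,w)-\Psi(w+Y,w)\|\ge1/3$. By (III), $\|f(w+Y)-f(w)\|^2\ge1/18$. Therefore
$$\mathbb E\|f(w+Y)-f(w)\|^2\ge1/20.\tag{4.5}$$

Lemma 10, (4.4), and (4.5) give $0.05\le41600\,\eta+0.0104$. Hence $\eta=\Omega(1)$, and $s=\Omega(N/p)=\Omega(n/(p\alpha^2))$. □

**Finding a node set.** The last bound counts the possible outputs. It relies on our convention that the answer is produced from the final memory contents.

**LEMMA 12.** *For $2\le\alpha\le\sqrt n/4$, any algorithm that outputs an $\alpha$-approximation in insertion-only streams needs $\Omega(n/\alpha^2)$ bits, regardless of the number of passes.*

PROOF. Let $G$ be a clique on a uniformly random set $K$ of $k=\lfloor n/(6\alpha)\rfloor$ nodes, with all other nodes isolated. Suppose that $S$ is an $\alpha$-approximation, and let $j=|S\cap K|$. Then $j(j-1)/|S|\ge(k-1)/\alpha$. Since $(j-1)/(k-1)\le j/k$, this gives $k|S|\le\alpha j^2$. As $j\le|S|$ and $j\le k$, we obtain
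$$j\ge k/\alpha\qquad\text{and}\qquad j\ge|S|/\alpha .$$
Now fix $S$, and let $j_0$ be the least integer satisfying both inequalities. The probability that $S$ is an $\alpha$-approximation is at most
$$\Pr[|S\cap K|\ge j_0]\le\binom{|S|}{j_0}\Big(\frac kn\Big)^{j_0}\le\Big(\frac{e\alpha k}n\Big)^{j_0}\le2^{-k/\alpha}.$$
With its coins fixed, an $s$-bit algorithm has at most $2^s$ possible outputs. Hence $2^{s-k/\alpha}\ge2/3$, and $s\ge k/\alpha-1$. □

## 5. CONCLUSIONS

In this paper we determined, up to logarithmic factors, the space needed to estimate maximum density within a factor $\alpha\le\sqrt n/4$. It is $1+n/\alpha^3$ in insertion-only streams and $n/\alpha^2$ in turnstile streams. In both models one pass is as good as polylogarithmically many. Without deletions, estimating the value is therefore polynomially cheaper than finding a node set when $\alpha$ is polynomially large.

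One intermediate model remains open. Theorem 11 uses parallel edges during the stream. If deletions are allowed but the graph must be simple at every moment, our results only place the space between $n/\alpha^3$ and $n/\alpha^2$, up to logarithmic factors.
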